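# A short hardness proof for linear assignment interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract** In the linear assignment interdiction problem, a leader pays to delete vertices of a bipartite graph and a follower selects a most profitable matching in what remains. The leader then also pays for the selected edges. Stozhkov, Boginski, Prokopyev and Pasiliao proved that this problem is strongly *NP*-hard in both the optimistic and the pessimistic case. We give a shorter proof, which reads a vertex cover directly off the follower's matching. It uses three types of edges and no large penalty constant: all costs of the leader are 0 or 1, and all profits of the follower are 1, 2 or 3. We also give brief proofs of the same authors' results for complete balanced bipartite graphs with unit edge costs and profits, namely the formula for the optimal value and the optimality of their greedy heuristic when it evaluates the objective exactly.

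**Keywords** Bilevel programming · Assignment interdiction · Vertex cover · Computational complexity

## 1 Introduction

In a bilevel optimization problem, a *leader* commits to a decision and a *follower* responds by optimizing an objective of his/her own (Colson et al. 2007). Interdiction problems are those in which the leader acts by removing some of the follower's resources.

This note concerns the *Linear Assignment Interdiction Problem* (**LAIP**) of Stozhkov et al. (2016). Let $G=(V\cup U,E)$ be a bipartite graph with $|V|=|U|$. Deleting $i\in V$ costs $a_i$, and deleting $j\in U$ costs $b_j$. Each edge $e$ has a cost $c_e$ for the leader and a profit $d_e$ for the follower. All these numbers are nonnegative. Writing $a(I)=\sum_{i\in I}a_i$, and similarly for $b$, $c$ and $d$, the problem is

$$
\textbf{LAIP:}\qquad \min_{I\subseteq V,\ J\subseteq U}\ a(I)+b(J)+c(M) \tag{1a}
$$

$$
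\text{s.t.}\quad M\in\operatorname{argmax}\{d(M') : M' \text{ is a matching in } G-(I\cup J)\}. \tag{1b}
$$

We call a matching that satisfies (1b) a *response* to $(I,J)$. If there are several responses, the follower picks one of least cost $c(M)$ in the *optimistic* case and one of greatest cost in the *pessimistic* case.

The closest earlier work is Proposition 1 of Stozhkov et al. (2016), which shows that both cases are strongly *NP*-hard. We know of no other proof of this result. Their reduction is from vertex cover and draws on ideas of Gassner and Klinz (2009). It makes two copies of each vertex and joins them by an edge that is free for the leader. It then tempts the follower with more profitable edges between copies of adjacent vertices, and adds low-profit fallback edges. We keep these ideas.

What we change is how the cover is recovered. The earlier proof forces the leader to delete the two copies of a vertex together, using five classes of edges and a penalty larger than the number of vertices. It shows that equally many vertices are deleted on the two sides, then that they have the same indices, and finally that these indices form a cover. We make one copy free to delete and give the other its own fallback edge. The cover can then be read off the response to *any* deletion, so nothing has to be proved about the shape of the deleted set. The penalty, two edge classes and the first two of these steps disappear.

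Hardness is also known for several neighboring models. In matching interdiction (Zenklusen 2010), the leader has a deletion budget and minimizes the follower's own optimal value. In the bilevel assignment problem (Gassner and Klinz 2009), the two players build a perfect matching from separate sets of edges. Buchheim et al. (2026) give short reductions from the balanced complete bipartite subgraph problem for related response problems. There the leader can occupy vertices only through a matching of his/her own edges, a restriction that **LAIP** does not have. We use none of these results.

Section 2 contains the hardness proof. Section 3 treats unit edge costs and is independent of it. Section 4 concludes.

## 2 Computational complexity

The decision version of the problem, in either case, is the following.

**LAIP-D**

INSTANCE: A balanced bipartite graph $G$, nonnegative data $a,b,c,d$, and a number $K\ge 0$.

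QUESTION: Can the leader choose $I$ and $J$ so that the total cost (1a) is at most $K$?

A *vertex cover* of a graph is a set of vertices that meets every edge. The only external result we need is that deciding whether a simple graph has a vertex cover of size at most $K$ is *NP*-complete (Garey and Johnson 1979).

**Proposition 1** *Problem **LAIP-D** is strongly NP-hard in both the optimistic and the pessimistic case, even if $a,b,c$ take values in $\{0,1\}$ and $d$ takes values in $\{1,2,3\}$.*

*Proof* Let $H$ be a simple graph on $\{1,\dots,n\}$. Let $U=\{u_1,\dots,u_n,s_1,\dots,s_n\}$, and let $V$ consist of $v_1,\dots,v_n$ together with $n$ isolated vertices, which serve only to balance $G$. Deleting any $u_i$ is free, and deleting any other vertex costs 1. The edges are:

| Edge | Present for | Profit $d$ | Cost $c$ |
|---|---|---|---|
| $v_is_i$ | every $i$ | 1 | 1 |
| $v_iu_i$ | every $i$ | 2 | 0 |
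| $v_iu_j$ and $v_ju_i$ | every edge $ij$ of $H$ | 3 | 1 |

We show that $H$ has a vertex cover of size at most $K$ if and only if the leader can achieve total cost at most $K$.

Let $T$ be a vertex cover of $H$. Delete $v_i$ and $u_i$ for every $i\in T$, at cost $|T|$. No edge of profit 3 survives, so the remaining edges form the disjoint paths $s_i\,v_i\,u_i$, $i\notin T$. The unique response takes $v_iu_i$ from each path, and the total cost is $|T|$.

Conversely, consider any deletion and any response $M$, and let $T=\{i: v_iu_i\notin M\}$.

- *The set $T$ is a vertex cover.* If an edge $ij$ of $H$ had neither end in $T$, the follower could replace $v_iu_i$ and $v_ju_j$ by $v_iu_j$ and $v_ju_i$, earning 6 instead of 4.

- *The total cost is at least $|T|$.* For each $i\in T$, the leader pays 1 for deleting $v_i$, for deleting $s_i$, or for an edge of $M$ at $v_i$. Otherwise $v_i$ and $s_i$ would both be present and unmatched, and the follower could add $v_is_i$. Different indices $i$ give different payments.

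The response is unique in the first direction and arbitrary in the second, so the equivalence holds in both cases. The construction takes polynomial time, all costs and profits are at most 3, and we may assume $K\le n$. Hence the hardness is strong. □

**Remark 1** The reduction of Stozhkov et al. (2016) produces a complete bipartite graph. Ours does too if every missing edge is added with $c_e=d_e=0$. After this addition, a matching is a response exactly when its original edges form a response in the original graph. The added edges cost nothing, so the total cost of every deletion is unchanged in both cases. Thus the hardness also holds for complete bipartite graphs, with $a,b,c$ in $\{0,1\}$ and $d$ in $\{0,1,2,3\}$.

## 3 Special case: unit edge costs

In this section $G$ is complete bipartite, $|V|=|U|=n$, and $c_e=d_e=1$ for every edge. Every response is then a matching of maximum size, so the total cost of $(I,J)$ in both cases is

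$$
F(I,J)=a(I)+b(J)+\min\{n-|I|,\ n-|J|\}. \tag{2}
$$

Put

$$
A=\sum_{i\in V}\min\{a_i,1\},\qquad B=\sum_{j\in U}\min\{b_j,1\}.
$$

The next two statements are Propositions 4 and 5 of Stozhkov et al. (2016).

**Proposition 2** *If $G$ is complete bipartite and $c_e=d_e=1$ for all $e\in E$, then the optimal value of **LAIP** is $\min\{A,B\}$.*

*Proof* We have $a(I)+n-|I|\ge A$ and $b(J)+n-|J|\ge B$, so (2) gives $F(I,J)\ge\min\{A,B\}$. The choice $I=\{i:a_i\le1\}$, $J=\emptyset$ has cost $A$, and the symmetric choice has cost $B$. □

The greedy-based heuristic (**GBH**) of Stozhkov et al. (2016) starts from the whole graph and deletes one vertex at a time. Given the surviving sets $V'$ and $U'$, it computes the scores

$$
C^V=\sum_{i\in V'}\min\Big\{a_i,\ \frac1{|U'|}\sum_{j\in U'}c_{ij}\Big\},\qquad
C^U=\sum_{j\in U'}\min\Big\{b_j,\ \frac1{|V'|}\sum_{i\in V'}c_{ij}\Big\}.
$$

It tries side $V$ first if $C^V\le C^U$, and side $U$ first otherwise. To try a side, it finds the single deletion on that side with the lowest resulting total cost, and accepts it if the total cost does not increase. If that deletion is rejected, it tries the other side, and if both are rejected, it stops. We also let it stop when a side is empty, since no further deletion can then lower the cost.

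**Proposition 3** *If $G$ is complete bipartite, $c_e=d_e=1$ for all $e\in E$, and total costs are evaluated exactly, then **GBH** returns an optimal solution.*

*Proof* We follow the original argument. The total cost never increases, so by Proposition 2 it suffices to show that it reaches $\min\{A,B\}$.

Suppose $A\le B$. As long as no vertex of $U$ has been deleted and $V'\neq\emptyset$, we have $C^V\le A\le B=C^U$, so side $V$ is tried first. By (2), deleting $i\in V'$ then changes the total cost by $a_i-1$. Hence **GBH** begins by deleting exactly the vertices of $V$ with $a_i\le1$, which brings the cost to $A$.

If $B<A$, the same argument applies to side $U$, because $C^U\le B<A=C^V$ as long as no vertex of $V$ has been deleted and $U'\neq\emptyset$. □

## 4 Concluding remarks

The strong *NP*-hardness of **LAIP** follows from two local improvements available to the follower: exchanging two edges and adding one. The proof of Proposition 1 also shows that the optimal value of the constructed instance equals the minimum size of a vertex cover of $H$. It uses three different profits, the lowest of which gives a fallback and the highest of which creates the conflicts. A natural next step is to examine the optimistic and pessimistic cases when the follower's profits are all equal but the leader's edge costs vary.
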